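\documentclass[12pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}
\usepackage[colorlinks,citecolor=red,linkcolor=red]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prb}{\mathbb{P}}
\newcommand{\mcf}{\mathcal{F}}
\newcommand{\mch}{\mathcal{H}}
\newcommand{\mcw}{\mathcal{W}}
\newcommand{\avg}[1]{\langle #1\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lm}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem*{rem*}{\textbf{Remark}}

\begin{document}

\title[1-Bit RIP Without Chaining]
{The Noisy 1-Bit Restricted Isometry Property \\ Needs No Chaining}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of Spencer's theorem that noisy Gaussian sign measurements of sparse vectors satisfy a Restricted Isometry Property. It uses no nets, packing numbers, chaining, or concentration inequalities. Instead, we rotate pairs of random signs by $45^\circ$, which discards half of the measurements and preserves means and covariances. By Taylor's formula, the normalized error barely changes, so we may keep halving until the trivial bound is good enough.
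\end{abstract}

\maketitle

\section{Introduction}

Compressed sensing asks how much of a signal $x\in\R^n$ survives in a short list of measurements $Ax\in\R^m$. Call $x$ \textit{$s$-sparse} if at most $s$ of its coordinates are nonzero. Sparse signals can be recovered efficiently when $A$ nearly preserves the distances between them, a condition known as the Restricted Isometry Property, or RIP \cite{Candes}. This note concerns the version of that property in which each measurement is perturbed by noise and then reduced to a single bit.

\subsection{1-Bit Sensing}
The 1-bit model is due to Boufounos-Baraniuk \cite{BB}. Write $\Sp^{n-1}_s$ for the $s$-sparse unit vectors in $\R^n$, and $\mch^m$ for the cube $\{\pm1\}^m$, where $d_{\mch^m}(a,b)$ is the fraction of coordinates in which $a$ and $b$ differ. A matrix $A\in\R^{m\times n}$ and a noise vector $\eta\in\R^m$ determine the map
\[
\Phi_A^\eta:\Sp^{n-1}_s\to\mch^m,\qquad \Phi_A^\eta x=\sgn(Ax+\eta).
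\]
Here $\sgn$ sends positive entries to $+1$ and all others to $-1$. For Gaussian measurements and independent Gaussian noise of variance $\sigma^2$, the expected distance between the images of $x$ and $y$ is
\[
d^\sigma(x,y):=\tfrac1\pi\arccos\left(\tfrac{\avg{x,y}+\sigma^2}{1+\sigma^2}\right).
\]
In particular, $d:=d^0$ is the normalized geodesic distance. The problem is to find how large $m$ must be for all the distances to lie within $\delta$ of their expectations at once.

Without noise, this was studied by Jacques-Laska-Boufounos-Baraniuk \cite{JLBB}, whose bound carries a factor $\log(1/\delta)$, and for general sets by Plan-Vershynin \cite{PV}. Bilyk-Lacey \cite{BL} and Oymak-Recht \cite{OR} obtained the dependence $\delta^{-2}$, and Spencer \cite{Spencer} extended it to the noisy maps. The hard step in each of these last three papers is the removal of the logarithm. It is done by explicit chaining in \cite{OR}, by an empirical process inequality for $VC$ classes in \cite{BL}, and by packing estimates and Panchenko's entropy integral inequality \cite{Panchenko} in \cite{Spencer}. We do it by a different and more elementary argument.

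\section{Outline and Main Results}

The \textit{growth function} of a nonempty class $\mcf$ of $\{0,1\}$-valued functions is
\[
N_\mcf(k):=\max_{z_1,\dots,z_k}\left|\{(f(z_1),\dots,f(z_k)):f\in\mcf\}\right|.
\]
Our classes are jointly Borel in a Euclidean parameter and a Euclidean argument, so all suprema below are measurable on the completed probability space. The notation $\lesssim$ hides only absolute constants. We first prove the following general estimate, in Section~\ref{S:halving}.

\begin{thm}\label{T:general}
Let $v\geq1$ be an integer such that $N_\mcf(2^jv)\leq e^{7jv}$ for all integers $j\geq1$. If $Z_1,Z_2,\dots$ are independent and identically distributed, then for every $m\geq1$,
\[
\E\sup_{f\in\mcf}\left|\frac1m\sum_{i=1}^m f(Z_i)-\E f(Z_1)\right|\lesssim\sqrt{\frac vm}.
\]
\end{thm}

The statement is classical \cite{Dudley,Tal94}: by Sauer's Lemma, which we do not need, it covers every class of $VC$-dimension at most $v$. Our contribution is its proof. The simplest earlier proofs that we know, such as those in \cite[Section 8.3]{Vershynin} and \cite{CM}, bound the packing numbers of $\mcf$ by random sampling, approximate each function along a chain of nets, and control the links with exponential tail bounds. Lemma~\ref{L:halving} replaces all three steps. It compares the sample sizes $2k$ and $k$ directly, and no metric on $\mcf$ ever appears.

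The proof of that lemma applies Lindeberg's replacement method to a smoothed maximum. This technique comes from Carmona-Hu \cite{CH} and Chatterjee \cite{Chatterjee}, and an error term of the same shape as ours appears in \cite[Corollary 1.5]{Chatterjee}. Repeated halving is familiar from Banach space theory \cite{Tal90} and discrepancy theory \cite{MWW}, and Gin\'e-Zinn \cite{GZ} combine pattern counts with Gaussian comparison to prove limit theorems. We have not seen Lindeberg's method used to halve the sample, or Theorem~\ref{T:general} derived in this way.

\begin{defn}
A map $\Phi:\Sp^{n-1}_s\to\mch^m$ has the $(s,\delta,\sigma)$-RIP when
\[
\left|d_{\mch^m}(\Phi x,\Phi y)-d^\sigma(x,y)\right|\leq\delta\quad\text{for all }x,y\in\Sp^{n-1}_s.
\]
\end{defn}

After counting sign patterns in Section~\ref{S:count}, we deduce the main result, \cite[Theorem 2.5]{Spencer}, in Section~\ref{S:noisy}. The noiseless theorem is the case $\sigma=0$.

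\begin{thm}\label{T:main}
Fix $\sigma\geq0$, $1\leq s\leq n$ and $0<\varepsilon,\delta<1$. Suppose $A\in\R^{m\times n}$ has independent standard Gaussian entries and $\eta\sim\mathcal N(\mathbf 0,\sigma^2I_m)$ is independent of $A$. There is an absolute constant $C$ such that, if
\[
m\geq C\delta^{-2}\left[\log(2/\varepsilon)+s\log(en/s)\right],
\]
then $\Phi^\eta_A$ has the $(s,\delta,\sigma)$-RIP with probability at least $1-\varepsilon$.
\end{thm}

\begin{rem*}
The bound in \cite{Spencer} is written with $s\log(n/s)$, which is comparable to $s\log(en/s)$ for $s\leq n/2$. For $s$ near $n$ it has to be read as $s\log(en/s)$, and this is also what the proof there gives. Indeed, if $m<s$, then $Ax=0$ for some $x\in\Sp^{n-1}_s$, so $x$ and $-x$ have the same image, while $d^1(x,-x)=1/2$. Thus $m\geq s$ is necessary for $\sigma=1$ and $\delta<1/2$, although $s\log(n/s)\leq1$ at $s=n-1$.
\end{rem*}

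Finally, Section~\ref{S:geodesic} recovers the consequence for the geodesic metric, \cite[Corollary 2.6]{Spencer}.

\begin{cor}\label{C:geodesic}
Under the hypotheses of Theorem~\ref{T:main}, with probability at least $1-\varepsilon$,
\[
\sup_{x,y\in\Sp^{n-1}_s}\left|d_{\mch^m}(\Phi_A^\eta x,\Phi_A^\eta y)-d(x,y)\right|\leq\delta+1-\tfrac1\pi\arccos\left(\tfrac{\sigma^2-1}{\sigma^2+1}\right).
\]
\end{cor}

\section{The Effect of Halving a Sample}\label{S:halving}

\subsection{Rademacher Averages}
Let $r_1,r_2,\dots$ be independent uniform signs, independent of the sample, and put
\[
R(k):=\E\sup_{f\in\mcf}\left|\sum_{i=1}^k r_if(Z_i)\right|.
\]
Trivially $R(k)\leq k$. Also $R(k)\leq R(k+1)$, by Jensen's inequality in the last sign.

We recall the usual symmetrization argument. Let $(Z_i')$ be an independent copy of $(Z_i)$. Exchanging $Z_i$ with $Z_i'$ preserves the joint law and negates $f(Z_i)-f(Z_i')$ for every $f$. Together with Jensen's inequality, this gives
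\begin{equation}\label{E:sym}
\begin{aligned}
\E\sup_{f}\left|\sum_{i=1}^m\big(f(Z_i)-\E f(Z_1)\big)\right|
&\leq\E\sup_f\left|\sum_{i=1}^m\big(f(Z_i)-f(Z_i')\big)\right|\\
&=\E\sup_f\left|\sum_{i=1}^m r_i\big(f(Z_i)-f(Z_i')\big)\right|\leq2R(m).
\end{aligned}
\end{equation}

\subsection{Main Halving Estimate}

\begin{lm}\label{L:halving}
For $k\geq1$ and $L=\log\big(2N_\mcf(2k)\big)$,
\[
R(2k)\leq\sqrt2\,R(k)+7k^{1/3}L^{2/3}.
\]
\end{lm}

\begin{proof}
Let $T=\{\pm(f(Z_1),\dots,f(Z_{2k})):f\in\mcf\}$, so that $|T|\leq e^L$. Group the coordinates of $\R^{2k}$ into consecutive pairs, writing $w=(w_1,\dots,w_k)$ with $w_i\in\R^2$. Define random vectors $\xi,\zeta\in\R^{2k}$ by taking
\[
\xi_i\ \text{uniform on}\ \{(\pm1,\pm1)\},\qquad
\zeta_i\ \text{uniform on}\ \{(\pm\sqrt2,0),(0,\pm\sqrt2)\},
\]
all independent of one another and of the sample. The second square is the first one rotated by $45^\circ$, and both laws have mean zero and covariance $I_2$.

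The vector $\xi$ attaches independent signs to all $2k$ sample points. The vector $\zeta$ selects one point from each pair and gives it a random sign and the weight $\sqrt2$. The selected points are again an independent sample, now of size $k$. Hence $M(w):=\max_{t\in T}\avg{w,t}$ satisfies
\[
\E M(\xi)=R(2k),\qquad \E M(\zeta)=\sqrt2\,R(k).
\]
To compare the two, fix $\beta>0$ and smooth the maximum:
\[
F(w):=\log\sum_{t\in T}e^{\beta\avg{w,t}},\qquad \beta M\leq F\leq\beta M+L.
\]

Freeze the sample and all pairs of $w$ except $w_i=u$, where $\|u\|_2=\sqrt2$. Then
\[
F(w)=c+\log\E_p\,e^{\beta Y},\qquad Y=\avg{u,t_i}\in[-2,2],
\]
where $t\in T$ has the law $p(t)\propto\exp\big(\beta\sum_{l\neq i}\avg{w_l,t_l}\big)$, and neither $c$ nor $p$ depends on $u$. The third derivative of $b\mapsto\log\E_p\,e^{bY}$ is the third central moment of $Y$ under the law proportional to $p\,e^{bY}$. Since $Y$ is within $4$ of its mean and has variance at most $4$, this derivative is at most $16$ in absolute value. By Taylor's formula,
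\[
\left|F(w)-\left(c+\beta\,\E_p\avg{u,t_i}+\tfrac{\beta^2}2\Var_p\avg{u,t_i}\right)\right|\leq\tfrac{16}{6}\beta^3\leq3\beta^3.
\]
The expression in parentheses is a polynomial of degree at most two in $u$, so it has the same expectation for $u=\xi_i$ as for $u=\zeta_i$. Replacing $\xi_i$ by $\zeta_i$ therefore changes $\E F$ by at most $6\beta^3$. Making these replacements for $i=1,\dots,k$ in turn, we get
\[
\beta R(2k)\leq\E F(\xi)\leq\E F(\zeta)+6k\beta^3\leq\beta\sqrt2\,R(k)+L+6k\beta^3.
\]
Take $\beta=(L/k)^{1/3}$ and divide by $\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:general}]
Set $a_j=R(2^jv)/\sqrt{2^jv}$. The trivial bound gives $a_0\leq\sqrt v$. For $j\geq1$, apply Lemma~\ref{L:halving} with $2k=2^jv$, where $L\leq8jv$, and divide by $\sqrt{2k}$:
\[
a_j\leq a_{j-1}+7(2^jv)^{-1/6}(8jv)^{2/3}=a_{j-1}+28\,j^{2/3}\,2^{-j/6}\sqrt v.
\]
The series $\sum_j j^{2/3}2^{-j/6}$ converges, so $a_j\lesssim\sqrt v$ for all $j$. If $m\geq v$, choose $j\geq0$ with $m\leq2^jv\leq2m$ to get $R(m)\leq R(2^jv)\lesssim\sqrt{vm}$. If $m<v$, then $R(m)\leq m\leq\sqrt{vm}$. Now use \eqref{E:sym}.
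\end{proof}

\section{The Sign Patterns of Sparse Signals}\label{S:count}

The only geometry we need is Schl\"afli's count of the regions cut out by hyperplanes (see \cite{Cover}), in the following convenient form.

\begin{lm}\label{L:count}
Let $\ell_1,\dots,\ell_k$ be affine functions on $\R^s$, and let $0<\tau\leq1$. As $x$ ranges over $\R^s$, the pattern $(\sgn\ell_1(x),\dots,\sgn\ell_k(x))$ takes at most $\tau^{-s}(1+\tau)^k$ values.
\end{lm}

\begin{proof}
If $k=0$ or $s=0$, there is one pattern. Otherwise, induct on $k$. Each pattern of $\ell_1,\dots,\ell_{k-1}$ is taken on a convex set. If it extends in two ways, then $\ell_k$ is nonconstant and vanishes somewhere on that set, so the pattern occurs on the hyperplane $\{\ell_k=0\}$, a copy of $\R^{s-1}$. The total is therefore at most
\[
\tau^{-s}(1+\tau)^{k-1}+\tau^{-(s-1)}(1+\tau)^{k-1}=\tau^{-s}(1+\tau)^k.\qedhere
\]
\end{proof}

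As in \cite{BL,Spencer}, we record whether a measurement separates two signals. Let $\mcw$ be the class of functions on $\R^n\times\R$ given by
\[
f_{x,y}(g,\mu)=\mathbf 1\big\{\sgn(\avg{g,x}+\mu)\neq\sgn(\avg{g,y}+\mu)\big\},\qquad x,y\in\Sp^{n-1}_s.
\]
Let $v\geq s\log(en/s)$ be an integer, so that $s\leq v$ and $\binom ns\leq(en/s)^s\leq e^v$. Fix $j\geq1$ and $k=2^jv$ points $(g_i,\mu_i)$. Apply Lemma~\ref{L:count} with $\tau=2^{-j}$ on each $s$-dimensional coordinate subspace. It shows that the sparse signals produce at most
\[
\tbinom ns\,2^{js}\,(1+2^{-j})^{2^jv}\leq e^{v}\,2^{jv}\,e^v\leq e^{3jv}
\]
patterns $(\sgn(\avg{g_i,x}+\mu_i))_{i\leq k}$. The patterns of $x$ and $y$ determine the values of $f_{x,y}$ at these points, so
\begin{equation}\label{E:growth}
N_\mcw(2^jv)\leq e^{6jv}.
\end{equation}

\section{The RIP of Noisy 1-Bit Embeddings}\label{S:noisy}

\subsection{The distorted metric}
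We now prove Theorem~\ref{T:main}. Let $g_i$ be the $i$th row of $A$, and set $Z_i=(g_i,\eta_i)$. By definition,
\[
d_{\mch^m}(\Phi_A^\eta x,\Phi_A^\eta y)=\frac1m\sum_{i=1}^mf_{x,y}(Z_i).
\]
The mean is given by Sheppard's classical computation. The pair $(\avg{g_1,x}+\eta_1,\avg{g_1,y}+\eta_1)$ is centered Gaussian, with equal variances and correlation $\cos\theta$, where $\theta=\pi d^\sigma(x,y)$. Up to scale, it has the law of $(\avg{G,a},\avg{G,b})$, with $G$ standard Gaussian in $\R^2$ and $a,b$ unit vectors at angle $\theta$. The two signs differ when $G$ falls in one of two sectors of angle $\theta$. Hence $\E f_{x,y}(Z_1)=d^\sigma(x,y)$, and we must show that $\prb(\Delta>\delta)\leq\varepsilon$, where
\[
\Delta:=\sup_{f\in\mcw}\left|\frac1m\sum_{i=1}^mf(Z_i)-\E f(Z_1)\right|.
\]

To pass from expectations to tails, we take the worst of several independent trials, a device borrowed from Steinke-Ullman \cite[Lemma 1.2]{SU}. Put
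\[
v=\big\lceil\log(2/\varepsilon)+s\log(en/s)\big\rceil,\qquad q=\lceil1/\varepsilon\rceil\leq e^v.
\]
Let the $i$th sample point now be a tuple $(Z_i^1,\dots,Z_i^q)$ of independent copies of $Z_i$, and let $\mcf$ consist of the functions $(z^1,\dots,z^q)\mapsto f(z^l)$ with $f\in\mcw$ and $1\leq l\leq q$. By \eqref{E:growth},
\[
N_\mcf(2^jv)\leq qe^{6jv}\leq e^{7jv}\qquad(j\geq1).
\]
For this class, the supremum in Theorem~\ref{T:general} is the maximum of $q$ independent copies $\Delta^1,\dots,\Delta^q$ of $\Delta$. Thus $\E\max_l\Delta^l\lesssim\sqrt{v/m}$. The hypothesis gives $m\geq C\delta^{-2}v/2$, so $\E\max_l\Delta^l\leq\delta/2$ once the absolute constant $C$ is large enough. By Markov's inequality and independence,
\[
\tfrac12\leq\prb\big(\max_l\Delta^l\leq\delta\big)=\big(1-\prb(\Delta>\delta)\big)^q\leq e^{-q\,\prb(\Delta>\delta)}.
\]
Therefore $\prb(\Delta>\delta)\leq(\log2)/q<\varepsilon$. \qed

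\subsection{The geodesic metric}\label{S:geodesic}
Let $\alpha=\frac\pi2d(x,y)$ and $\kappa=(1+\sigma^2)^{-1/2}$. By the half-angle formula, $\frac\pi2d^\sigma(x,y)=\arcsin(\kappa\sin\alpha)$. The function $\alpha-\arcsin(\kappa\sin\alpha)$ vanishes at $0$, and it is nondecreasing on $[0,\frac\pi2]$ because $\kappa\cos\alpha\leq\sqrt{1-\kappa^2\sin^2\alpha}$. Consequently,
\[
0\leq d(x,y)-d^\sigma(x,y)\leq d(x,-x)-d^\sigma(x,-x)=1-\tfrac1\pi\arccos\left(\tfrac{\sigma^2-1}{\sigma^2+1}\right).
\]
Theorem~\ref{T:main} and the triangle inequality now give Corollary~\ref{C:geodesic}. \qed

\end{document}
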